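\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\AT}{{ss}}
\newcommand{\CO}{{s\bar s}}
\newcommand{\NT}{{\bar s\bar s}}
\newcommand{\DE}{{\bar ss}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{{\mathrm T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{\bf Identification of causal effects in confounded principal strata
without a negative control exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the treatment and the principal strata share an unmeasured confounder,
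principal causal effects can be identified from a pair of negative controls.
One of them, the negative control exposure, must have no direct effect on the
intermediate variable, which is often hard to defend. We ask whether it can be
replaced by an ordinary covariate that affects the treatment, the strata and
the outcome in arbitrary ways. What remains is a single nondifferential proxy
with an unknown error mechanism. For a confounder with $k\ge2$ levels and a
covariate with $m$ levels, we show that the principal causal effects are
generically identified if and only if $k\ge3$ and $m\ge\max(4,k/2+1)$. Thus no
number of covariate levels suffices for a binary confounder, whereas two binary
covariates suffice for a confounder with three to six levels. Under truncation
by death the threshold for $m$ becomes $\max(7,k+2)$. Identification is global,
uses no functional form, and does not require $k$ to be known. For $k\ge4$,
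enough covariate levels also remove the need for monotonicity. We give a
root-$n$ consistent estimator and an example that can be verified by hand.
\end{abstract}

\section{Introduction}

Noncompliance and truncation by death both place an intermediate variable
between a treatment and an outcome. Following \citet{FR}, one then compares
potential outcomes within principal strata, the groups that share the same pair
of potential values of the intermediate variable. Stratum membership is latent,
so the observed outcome distributions are mixtures even in a randomized trial.
They can be separated with an auxiliary variable that predicts the stratum but
is unrelated to the outcome within it \citep{Ding,Jiang,Wang}.

In an observational study the mixing weights are unknown as well, because an
unmeasured variable $U$ may confound the treatment and the strata.
\citet{Schwartz} study sensitivity to such confounding, \citet{Kedagni} obtains
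identification from tail restrictions, and \citet{Deng} identify conditional
survivor effects. \citet{Luo} recover the weights from a negative control
exposure $A$ and a negative control intermediate variable $W$, building on
\citet{Miao}. They allow the two controls to affect the outcome under linear or
ordered probit models. All their results require that $A$ have no direct effect
on the principal stratum. In their application, this means that parents'
education does not affect whether a child goes beyond high school, given college
proximity, $U$ and the other covariates.

This raises the question whether a negative control exposure is needed at all.
The literature on proxies suggests that something must take its place. A single
proxy identifies causal effects if its error mechanism is known
\citep{KP,Vollmer}, if it is a proxy for the potential outcome itself
\citep{Park}, or if the outcome is a deterministic function of the treatment and
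the confounder \citep{Xu}; \citet{Ghassami} give bounds instead. Methods that
tolerate invalid exposures need some of several candidates to be valid
\citep{Rakshit,Yu}. Methods that learn the error mechanism use three
conditionally independent measurements \citep{Allman,Deaner,Saha}. The setting
of \citet{Luo}, however, has a special feature: the confounder is related to the
potential outcomes only through the stratum. They use this feature after the
confounding has been removed. We find that it can also be used to remove the
confounding.

In this paper, we let $A$ affect the treatment, the stratum and the outcome, and
we take $W$ to be an error-prone measurement of a categorical $U$. We first
reduce identification to the uniqueness of a matrix that makes certain
observable points collinear. We then determine exactly how many levels $A$ must
have, with and without truncation by death, and we show that monotonicity can be
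dropped when $A$ has enough levels. Finally, we discuss estimation and work
through an example. To our knowledge, these are the first results that identify
principal causal effects from one proxy of the confounder, with an unknown error
mechanism and without tail or functional-form restrictions. Proofs are in the
supplementary material.

\section{Notation and assumptions}

Let $Z$ be a binary treatment, $S$ a binary intermediate variable and $Y$ an
outcome. Their potential values are $S_z$ and $Y_z$, with $S=S_Z$, $Y=Y_Z$ and
$E|Y_z|<\infty$. The principal stratum $G=(S_0,S_1)$ takes the values $(1,1)$,
$(0,1)$, $(0,0)$ and $(1,0)$, called always-takers ($\AT$), compliers ($\CO$),
never-takers ($\NT$) and defiers ($\DE$). We observe $(A,W,Z,S,Y)$, where
$A\in\{1,\dots,m\}$ is a covariate and $W$ is a proxy of the unmeasured
confounder $U$. With $\mu_{z,g}(a)=E(Y_z\mid G=g,A=a)$, the principal causal
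effects are
\begin{equation}\label{eq:pce}
\Delta_g=E(Y_1-Y_0\mid G=g)
=\sum_a\pr(A=a\mid G=g)\{\mu_{1,g}(a)-\mu_{0,g}(a)\}.
\end{equation}
Under truncation by death, $Y_z$ is undefined when $S_z=0$. We then set it to
zero, and the only principal causal effect is $\Delta_\AT$.

\begin{assumption}[Monotonicity]\label{a:mono}
$S_1\ge S_0$.
\end{assumption}

\begin{assumption}[Latent ignorability]\label{a:ign}
(i) $Z\indep G\mid(U,A)$; (ii) $(Z,W)\indep(Y_0,Y_1)\mid(G,A)$.
\end{assumption}

\begin{assumption}[Nondifferential proxy]\label{a:proxy}
$W\indep(Z,A,G,Y_0,Y_1)\mid U$.
\end{assumption}

\begin{assumption}[Positivity and completeness]\label{a:comp}
(i) $\pr(Z=z,A=a\mid U)>0$ almost surely for all $z,a$; (ii) if $v$ is bounded
and $E\{v(U)\mid W\}=0$, then $v(U)=0$ almost surely.
\end{assumption}

Assumption~\ref{a:ign}(ii) is Assumption 6 of \citet{Luo}. In place of
Assumption~\ref{a:proxy}, they assume $(Z,A)\indep(G,W)\mid U$, and the two
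models are not nested. Theirs excludes an effect of $A$ on $G$ but allows $W$
and $G$ to be associated given $U$. Ours does the reverse, and
Proposition~\ref{p:edge} will show that one cannot allow both. The only thing
that $A$ may not alter is the error mechanism of $W$. All covariates with this
property can be merged into $A$; any others are conditioned on throughout.

We call $\Delta_g$ \emph{identified} at a law if it has the same value under
every law that satisfies the assumptions and gives the same observed
distribution. The confounder of the true law will have $k$ levels, in which case
Assumption~\ref{a:comp}(ii) says that the $k$ laws of $W$ given $U$ are linearly
independent. A competing law may have a confounder of any kind, including a
continuous one.

As in \citet{Allman}, a statement holds for \emph{generic} parameters if it
holds outside the zero set of a nonzero polynomial. Our parameters are
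$\pr(Z,A,U)$, $\pr(G\mid A,U)$ and the means $\mu_{z,g}(a)$. No genericity is
asked of the law of $W$ given $U$.

\section{Identification}

\subsection{Nonparametric identification using a single proxy}

For $j=(z,a)$, write $j'=(1-z,a)$. Under monotonicity, the cell
$\{Z=S=z,A=a\}$ mixes compliers with one other stratum $g_j$, which is $\AT$ if
$z=1$ and $\NT$ if $z=0$. That stratum appears alone in the cell
$\{Z=1-z,S=z,A=a\}$. Define vectors in $\R^k$ by their $u$th entries:
\begin{align*}
q_j(u)&=\pr(Z=z,A=a,U=u), & p_j(u)&=q_{j'}(u),\\
\alpha_j(u)&=\pr(G=g_j\mid A=a,U=u), & \gamma_j(u)&=\pr(G=\CO\mid A=a,U=u),\\
s_j(u)&=\pr(Z=1-z,S=z,A=a,U=u), & t_j(u)&=\pr(Z=S=z,A=a,U=u),\\
r_j(u)&=E\{Y\ind(Z=S=z,A=a,U=u)\}.
\end{align*}
Products and ratios of vectors are entrywise, and $\one$ is the vector of ones.
Thus $\gamma_j=\one-\alpha_j-\alpha_{j'}$ and $q_j=t_j+s_{j'}$. Let $\cJ$ index
the mixed cells in which the outcome is defined. Its size $J$ is $2m$ in general
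and $m$ under truncation by death.

Put $\mu_j=\mu_{z,g_j}(a)$, $\kappa_j=\mu_{z,\CO}(a)$ and
$\delta_j=\mu_j-\kappa_j$. The assumptions give $s_j=\alpha_jp_j$,
$t_j=(\alpha_j+\gamma_j)q_j$ and $r_j=(\mu_j\alpha_j+\kappa_j\gamma_j)q_j$, so
\begin{equation}\label{eq:line}
r_j=\kappa_jt_j+\delta_j\,s_jq_j/p_j\qquad(j\in\cJ).
\end{equation}
Dividing by $t_j$ shows what this means. For each level of $U$, plot the mean
outcome in the mixed cell against its share of noncompliers. The $k$ points lie
on a line with intercept $\kappa_j$ and slope $\delta_j$. If $U$ were observed,
this would be the argument of \citet{Ding}, with the confounder serving as the
auxiliary variable.

By Assumption~\ref{a:comp}(ii) there is a bounded $\phi(W)\in\R^k$, with first
entry $1$, such that the matrix $B$ with columns $E\{\phi(W)\mid U=u\}$ is
invertible. The vector $q_j^*=Bq_j=E\{\phi(W)\ind(Z=z,A=a)\}$ is observable, and
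so are $p_j^*,s_j^*,t_j^*,r_j^*$, defined in the same way. If $B$ were known, we
could restore the latent vectors as in \citet{KP}. We instead look for the
restorations that make the points collinear. Call an invertible matrix $L$ a
\emph{solution} if $Lq_j^*>0$ for all $j$ and there are numbers
$\tilde\kappa_j,\tilde\delta_j$ such that
\begin{equation}\label{eq:obs}
Lr_j^*=\tilde\kappa_j\,Lt_j^*
+\tilde\delta_j\,\frac{(Ls_j^*)(Lq_j^*)}{Lp_j^*}\qquad(j\in\cJ).
\end{equation}
The matrix $B^{-1}$ is a solution.

\begin{theorem}\label{t:crit}
Suppose that Assumptions~\ref{a:mono}--\ref{a:comp} hold and that $U$ has $k$
levels. Suppose also that
\begin{itemize}
\item[(a)] the $4m$ vectors $s_j^*,t_j^*$ span $\R^k$;
\item[(b)] $t_j^*$ and $r_j^*$ are linearly independent for each $j\in\cJ$;
\item[(c)] the solution $L$ is unique up to permuting and rescaling its rows.
\end{itemize}
Then the principal causal effects are identified. Specifically,
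$\kappa_j=\tilde\kappa_j$ and $\mu_j=\tilde\kappa_j+\tilde\delta_j$, the
remaining means in \eqref{eq:pce} are those of the unmixed cells, and, with the
rows scaled so that $\one^\T L=(1,0,\dots,0)$,
\begin{equation}\label{eq:score}
\pr(G=g_j,A=a)=\one^\T\big[(Ls_j^*)\{\one+(Lq_j^*)/(Lp_j^*)\}\big].
\end{equation}
\end{theorem}

The three conditions involve only the observed distribution. Under (a), $k$ is
the dimension of the span of the laws of $W$ given $(Z,S,A)$, so it need not be
known in advance.

\subsection{The number of covariate levels required}

Up to row scaling, $L$ has $k(k-1)$ unknown entries, and each mixed cell imposes
$k-2$ conditions on them. As in the design of \citet{HW}, the conditions
accumulate because the error mechanism is shared across subpopulations. Such a
count is not a proof. The conditions could be dependent, they could have distant
solutions, or $\Delta_g$ could be constant along a family of solutions. Our main
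result shows that the count nevertheless gives the exact threshold.

Call a law \emph{interior} if the $k$ laws of $W$ given $U$ have bounded
densities with respect to one another, and so do the two outcome laws mixed in
each cell of $\cJ$. Categorical $W$ and $Y$ with no zero probabilities give the
basic example.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:mono}--\ref{a:comp} hold and that $U$ has
$k\ge2$ levels.
\begin{itemize}
\item[(i)] If $J(k-2)>k(k-1)$, then for generic parameters the conditions of
Theorem~\ref{t:crit} hold, and all principal causal effects are identified.
\item[(ii)] If $J(k-2)<k(k-1)$, then at every interior law with generic
parameters, no principal causal effect is identified.
\item[(iii)] Let $J(k-2)=k(k-1)$, that is, $J=6$ and $k\in\{3,4\}$. Let $Y$ be
binary, and fix any laws of $W$ given $U$ that are linearly independent with
bounded density ratios. Then on a nonempty open set of parameters, no principal
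causal effect is identified.
\end{itemize}
Parts (ii) and (iii) remain true if $k$ is known.
\end{theorem}

Generic identification therefore holds exactly when $k\ge3$ and
\[
m\ge\max(4,\,k/2+1)\ \text{ in general},\qquad
m\ge\max(7,\,k+2)\ \text{ under truncation by death}.
\]
A binary confounder fails for every $m$ because two points are always collinear.
Without truncation and for $k\ge5$, the covariate needs fewer than the $k$
levels that the usual rank condition asks of a valid negative control exposure
\citep{Shi}. Part (i) also identifies the stratum proportions, and hence the
average effects of $Z$ on $S$ and, without truncation, on $Y$.

\subsection{Identification under weaker assumptions}

The same idea works in the presence of defiers. In the next theorem the outcome
is not truncated, and genericity refers to the model with four strata.

\begin{theorem}\label{t:nomono}
Suppose that Assumptions~\ref{a:ign}--\ref{a:comp} hold, that $U$ has $k\ge4$
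levels, and that $m>k(k-1)$. Then for generic parameters, the proportions and
the causal effects of all four principal strata are identified.
\end{theorem}

We do not claim that this bound on $m$ is sharp. In contrast to monotonicity,
the independence of $W$ and $G$ given $U$ cannot be given up.

\begin{proposition}\label{p:edge}
Enlarge the model of Theorem~\ref{t:main} by replacing
Assumption~\ref{a:proxy} with $W\indep(Z,A)\mid U$ and
$Z\indep(G,W)\mid(U,A)$. For any $k\ge2$ and any $m$, no principal causal effect
is identified in the enlarged model at an interior law of the original model
with generic parameters.
\end{proposition}

\section{Estimation}

Given $n$ independent observations, replace the starred vectors by sample
averages, marked with hats. Let $\vartheta=(\tilde B,\tilde\kappa,\tilde\delta)$,
where $\tilde B$ has first row $\one^\T$, and write $L=\tilde B^{-1}$. Minimize
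\[
\sum_{j\in\cJ}\big\|\hat r_j-\tilde\kappa_j\hat t_j
-\tilde\delta_j\tilde B\{(L\hat s_j)(L\hat q_j)/(L\hat p_j)\}\big\|^2
\]
over a compact set $\Theta$. Obtain $\hat\Delta_g$ by substituting the minimizer
and the sample means of the unmixed cells into \eqref{eq:score} and
\eqref{eq:pce}. We require that $\Theta$ be invariant under permuting the
columns of $\tilde B$, that it contain the true value in its interior, and that
$L$ exist with all $Lq_j^*>0$ on $\Theta$.

\begin{proposition}\label{p:est}
In the setting of Theorem~\ref{t:main}(i), with generic parameters and
$E(Y^2)<\infty$, $n^{1/2}(\hat\Delta_g-\Delta_g)$ converges in distribution to a
centered normal law.
\end{proposition}

There remain $J(k-2)-k(k-1)>0$ overidentifying restrictions, so above the
threshold the assumptions have testable implications.

\section{An example}\label{s:ex}

Let $k=3$, and let $\pr(Z=1\mid U=u)$ take three distinct values. Let
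$A=(A_1,A_2)$ be a pair of binary covariates independent of $(Z,U)$. Put
\[
v_1=(2,1,1)^\T/4,\qquad v_2=(1,2,1)^\T/4,\qquad v_3=(1,1,2)^\T/4.
\]
As functions of $u$, let the probabilities of always-takers, compliers and
never-takers be $(v_1,v_2,v_3)$ at $A=(0,0)$ and $(v_2,v_1,v_3)$ at $A=(1,0)$.
Switching $A_2$ to $1$ moves a third of the compliers to each of the other two
strata. Section~\ref{s:exproof} verifies the conditions of Theorem~\ref{t:crit}
for every complete proxy and all outcome laws with $\delta_j\ne0$ for each $j$.

Here $A$ carries no information about $U$, even given $Z$. Identification comes
from its direct effect on the strata, which is the effect that a negative
control exposure is forbidden to have.

\section{Discussion}

When the outcome is unconfounded within principal strata, it can calibrate a
proxy of the confounder, and an ordinary covariate can then replace the negative
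control exposure. This puts more weight on Assumption~\ref{a:ign}(ii), which is
now needed even for the stratum proportions. The guarantees are also generic and
pointwise. We expect estimation to be imprecise when the confounder is close to
binary or the contrasts $\delta_j$ are small, and we have not studied
finite-sample performance.

Two questions remain open. The first is the exact threshold without
monotonicity, including the case $k=3$. The second is whether a comparable
result holds when the true confounder is continuous, as \citet{Luo} allow.

\begin{thebibliography}{99}\small
\bibitem[Allman et al.(2009)]{Allman} Allman, E. S., Matias, C. and Rhodes,
J. A. (2009). Identifiability of parameters in latent structure models with many
observed variables. \emph{Ann. Statist.} 37, 3099--3132.
\bibitem[Bernstein et al.(1973)]{BGP} Bernstein, I. N., Gelfand, I. M. and
Ponomarev, V. A. (1973). Coxeter functors and Gabriel's theorem. \emph{Russian
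Math. Surveys} 28, 17--32.
\bibitem[Chiantini and Ottaviani(2012)]{CO} Chiantini, L. and Ottaviani, G.
(2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM J.
Matrix Anal. Appl.} 33, 1018--1037.
\bibitem[Crandall and Rabinowitz(1971)]{CR} Crandall, M. G. and Rabinowitz,
P. H. (1971). Bifurcation from simple eigenvalues. \emph{J. Funct. Anal.} 8,
321--340.
\bibitem[Deaner(2022)]{Deaner} Deaner, B. (2022). Controlling for latent
confounding with triple proxies. arXiv:2204.13815.
\bibitem[Deng et al.(2021)]{Deng} Deng, Y., Guo, Y., Chang, Y. and Zhou, X.-H.
(2021). Identification and estimation of the heterogeneous survivor average
causal effect in observational studies. arXiv preprint.
\bibitem[Ding et al.(2011)]{Ding} Ding, P., Geng, Z., Yan, W. and Zhou, X.-H.
(2011). Identifiability and estimation of causal effects by principal
stratification with outcomes truncated by death. \emph{J. Amer. Statist. Assoc.}
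106, 1578--1591.
\bibitem[Frangakis and Rubin(2002)]{FR} Frangakis, C. E. and Rubin, D. B.
(2002). Principal stratification in causal inference. \emph{Biometrics} 58,
21--29.
\bibitem[Ghassami et al.(2023)]{Ghassami} Ghassami, A., Zhang, Y., Shpitser, I.
and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using
proxy variables. arXiv:2304.04374.
\bibitem[Hartshorne(1977)]{Hart} Hartshorne, R. (1977). \emph{Algebraic
Geometry}. Springer.
\bibitem[Henry et al.(2014)]{HKS} Henry, M., Kitamura, Y. and Salani\'e, B.
(2014). Partial identification of finite mixtures in econometric models.
\emph{Quant. Econ.} 5, 123--144.
\bibitem[Hui and Walter(1980)]{HW} Hui, S. L. and Walter, S. D. (1980).
Estimating the error rates of diagnostic tests. \emph{Biometrics} 36, 167--171.
\bibitem[Jiang et al.(2016)]{Jiang} Jiang, Z., Ding, P. and Geng, Z. (2016).
Principal causal effect identification and surrogate end point evaluation by
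multiple trials. \emph{J. R. Stat. Soc. B} 78, 829--848.
\bibitem[K\'edagni(2023)]{Kedagni} K\'edagni, D. (2023). Identifying treatment
effects in the presence of confounded types. \emph{J. Econometrics} 234,
479--511.
\bibitem[Kuroki and Pearl(2014)]{KP} Kuroki, M. and Pearl, J. (2014).
Measurement bias and effect restoration in causal inference. \emph{Biometrika}
101, 423--437.
\bibitem[Luo et al.(2022)]{Luo} Luo, S., Li, W., Miao, W. and He, Y. (2022).
Identification and estimation of causal effects in the presence of confounded
principal strata. arXiv:2206.08228.
\bibitem[Miao et al.(2018)]{Miao} Miao, W., Geng, Z. and Tchetgen Tchetgen,
E. J. (2018). Identifying causal effects with proxy variables of an unmeasured
confounder. \emph{Biometrika} 105, 987--993.
\bibitem[Park et al.(2024)]{Park} Park, C., Richardson, D. B. and Tchetgen
Tchetgen, E. J. (2024). Single proxy control. \emph{Biometrics} 80.
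\bibitem[Rakshit et al.(2025)]{Rakshit} Rakshit, P., Shi, X. and Tchetgen
Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid
proxies. arXiv:2507.19623.
\bibitem[Saha et al.(2026)]{Saha} Saha, A., Bates, S. and Shah, D. (2026).
Causal inference with categorical unobserved confounder via mixture learning.
arXiv:2605.19006.
\bibitem[Schwartz et al.(2012)]{Schwartz} Schwartz, S., Li, F. and Reiter, J. P.
(2012). Sensitivity analysis for unmeasured confounding in principal
stratification settings with binary variables. \emph{Stat. Med.} 31, 949--962.
\bibitem[Shi et al.(2020)]{Shi} Shi, X., Miao, W., Nelson, J. C. and Tchetgen
Tchetgen, E. J. (2020). Multiply robust causal inference with double-negative
control adjustment for categorical unmeasured confounding. \emph{J. R. Stat.
Soc. B} 82, 521--540.
\bibitem[Vollmer et al.(2026)]{Vollmer} Vollmer, S., Pfister, N. and Weichwald,
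S. (2026). Identifying causal effects using a single proxy variable.
arXiv:2604.09135.
\bibitem[Wang et al.(2017)]{Wang} Wang, L., Zhou, X.-H. and Richardson, T. S.
(2017). Identification and estimation of causal effects with outcomes truncated
by death. \emph{Biometrika} 104, 597--612.
\bibitem[Xu and Gretton(2023)]{Xu} Xu, L. and Gretton, A. (2023). Kernel single
proxy control for deterministic confounding. arXiv:2308.04585.
\bibitem[Yu et al.(2025)]{Yu} Yu, M., Shi, X. and Tchetgen Tchetgen, E. J.
(2025). Fortified proximal causal inference with many invalid proxies.
arXiv:2506.13152.
\end{thebibliography}

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Material}

Angle brackets denote linear span. An invertible matrix is \emph{monomial} if
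each row has exactly one nonzero entry. We write $K=LB$, so that condition (c)
of Theorem~\ref{t:crit} says that every solution has $K$ monomial. Let
$\Lambda_u$ be the law of $W$ given $U=u$.

\section{Proofs of propositions and theorems}

\subsection{The proof of expression \eqref{eq:line} and Theorem~\ref{t:crit}}
\label{s:crit}

Consider any law satisfying Assumptions~\ref{a:ign}--\ref{a:comp}. For bounded
$f=f(Y_0,Y_1)$, put
\[
v(U)=E[\ind(Z=z,A=a,G=g)\{f-E(f\mid G,A)\}\mid U].
\]
Assumptions~\ref{a:proxy} and \ref{a:ign}(ii) give $E\{v(U)\mid W\}=0$, so
$v(U)=0$. Hence $(Z,U)\indep(Y_0,Y_1)\mid(G,A)$. With
Assumptions~\ref{a:mono} and \ref{a:ign}(i), this gives the formulas for
$s_j,t_j,r_j$, and so \eqref{eq:line}.

Now take a competing law, marked by tildes, with confounder $\tilde U$. Define
$\tilde q_j=\widetilde\pr(Z=z,A=a\mid\tilde U)$, and define
$\tilde p_j,\tilde s_j,\tilde t_j,\tilde r_j$ likewise by conditioning on
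$\tilde U$. By the same argument they satisfy \eqref{eq:line} with the constants
$\tilde\kappa_j,\tilde\delta_j$ of the competing law, and all of them are
bounded. Means of empty strata may be set to zero. Equality of the observed
laws gives
\[
\sum_us_j(u)\int\varphi\,d\Lambda_u=\tilde E\{\varphi(W)\tilde s_j\}
\]
for every bounded $\varphi$, and likewise for $t_j$ and $r_j$. By (a), we can
take linear combinations to obtain a bounded row vector $\ell=\ell(\tilde U)$
such that
\begin{equation}\label{eq:ell}
\sum_uv(u)\int\varphi\,d\Lambda_u=\tilde E\{\varphi(W)\,\ell v\}
\qquad(v\in\R^k).
\end{equation}
Completeness of the competing law now gives $\tilde s_j=\ell s_j$,
$\tilde t_j=\ell t_j$ and $\tilde r_j=\ell r_j$ almost surely. Therefore
$\ell q_j=\tilde q_j>0$ almost surely. Taking $\varphi=1$ gives
$\tilde E(\ell)=\one^\T$.

Discard the null set on which any of these relations fails. The remaining values
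of $\ell$ are nonzero. They span the space of row vectors, by \eqref{eq:ell} and
the linear independence of the $\Lambda_u$. Thus any one of them can be
completed by others to an invertible matrix $K$, and $KB^{-1}$ is a solution
with constants $\tilde\kappa_j,\tilde\delta_j$. By (c), $K$ is monomial, so
every value of $\ell$ has exactly one nonzero entry.

Equation \eqref{eq:obs} then reads
$r_j=\tilde\kappa_jt_j+\tilde\delta_js_jq_j/p_j$. By (b) and \eqref{eq:line},
$t_j$ and $s_jq_j/p_j$ are linearly independent. Hence
$(\tilde\kappa_j,\tilde\delta_j)=(\kappa_j,\delta_j)$. Moreover,
\[
\widetilde\pr(G=g_j,A=a)=\tilde E\{\tilde s_j(1+\tilde q_j/\tilde p_j)\}
=\tilde E(\ell)\,\{s_j(\one+q_j/p_j)\}=\pr(G=g_j,A=a).
\]
The complier probabilities follow by subtraction, and the means of the unmixed
cells are observed. So \eqref{eq:pce} is the same under both laws. Finally, the
stated scaling of $L$ gives $\one^\T K=\one^\T$. This makes a monomial $K$ a
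permutation matrix and proves \eqref{eq:score}. \qed

\subsection{Lemmas}

Let $x$ collect the $4m$ vectors $s_j,t_j$. It corresponds birationally to the
$4m$ vectors $q_j,\alpha_j$, and we use either set of coordinates. Rescaling $x$
affects none of our conditions, so we ignore the constraint that probabilities
sum to one. For invertible $K$ with no zero entry in any $Kq_j$, define
\begin{align*}
\tau_j(K)&=K^{-1}\{(Ks_j)(Kq_j)/(Kp_j)\},\\
N_j(K)&=\diag(q_j)^{-1}K^{-1}\diag\{(Kq_j)/(Kp_j)\}\,K\,\diag(p_j).
\end{align*}
Neither changes when the rows of $K$ are rescaled. Equation \eqref{eq:obs} is
equivalent to $r_j=\tilde\kappa_jt_j+\tilde\delta_j\tau_j(K)$.

\begin{lemma}\label{l:alg}
(a) We have $\tau_j=q_j(N_j\alpha_j)$, $N_j\one=\one$ and $N_{j'}=N_j^{-1}$.

(b) If $q_j/p_j$ has distinct entries and $N_j(K)$ is a scalar matrix, then $K$
is monomial.

(c) The derivative of $N_j$ at $K=I$ in the direction $H$ is the matrix $M_j(H)$
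with zero row sums and off-diagonal entries
$H_{uv}\{p_j(v)/p_j(u)-q_j(v)/q_j(u)\}$.

(d) Let $\delta_j\ne0$ and let $\alpha_j,\gamma_j$ be linearly independent. Then
\eqref{eq:obs} holds at $j$ for some $\tilde\kappa_j,\tilde\delta_j$ if and only
if
\begin{equation}\label{eq:N}
N_j(K)\alpha_j=b_j\alpha_j+c_j\gamma_j
\end{equation}
for some $b_j\ne c_j$. In that case, with
$\tilde\mu_j=\tilde\kappa_j+\tilde\delta_j$,
\begin{equation}\label{eq:means}
\tilde\mu_j=\mu_j-\frac{b_j-1}{b_j-c_j}\,\delta_j,\qquad
\tilde\kappa_j=\kappa_j-\frac{c_j}{b_j-c_j}\,\delta_j.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. Part (a) follows by substitution. In (b), $N\one=\one$
forces $N=I$, that is, $\diag(Kq/Kp)K=K\diag(q/p)$. Each row of $K$ is then a
left eigenvector of a diagonal matrix with distinct entries. For (c), the $u$th
entry of the derivative of $\tau$ is
\[
\sum_vH_{uv}\Big(\frac{\alpha_vp_vq_u}{p_u}+\alpha_uq_v
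-\frac{\alpha_uq_up_v}{p_u}-\alpha_vq_v\Big)
=q_u\sum_vH_{uv}\Big(\frac{p_v}{p_u}-\frac{q_v}{q_u}\Big)(\alpha_v-\alpha_u)
\]
for every $\alpha$. For (d), division by $q$ turns the equation into
$\tilde\delta N\alpha=(\mu-\tilde\kappa)\alpha+(\kappa-\tilde\kappa)\gamma$. The
right side is nonzero, so $\tilde\delta\ne0$. Comparing coefficients gives
$(b-c)\tilde\delta=\delta$ and \eqref{eq:means}, and these steps are reversible.
\end{proof}

We use three conventions. First, a matrix with rational entries has maximal rank
at generic points. Its nullity at any one point therefore bounds its generic
nullity, whether or not the point consists of probabilities. Second, a statement
comparing such ranks is either generically true or generically false. Permuting
the levels of $A$, and exchanging $j$ with $j'$ when $J=2m$, acts transitively
on $\cJ$. So such a statement about one cell holds generically for all cells or
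for none; we refer to this as \emph{symmetry}.

Third, a \emph{homogeneous design} has $q_{(1,a)}=q$ and $q_{(0,a)}=p$ for all
$a$, where $p,q>0$ and $q/p$ has distinct entries. At such a design
$M_{(1,a)}(H)=-M_{(0,a)}(H)=M$ does not depend on $a$. The map $H\mapsto M$ is a
bijection from matrices with zero diagonal to matrices with $M\one=0$.

Consider the maps
\[
\Phi(x,K,\kappa,\delta)=\big(x,\{\kappa_jt_j+\delta_j\tau_j(K)\}_{j\in\cJ}\big),
\qquad
\Psi(x,K,\delta)=\big(x,\{\delta_j\tau_j(K)\}_{j\le k}\big),
\]
where for $\Psi$ we assume $J\ge k$ and number the cells $1,\dots,J$. Their
domains consist of all complex arguments with $K$ invertible and no zero entry
in any $Kq_j$.

\begin{lemma}\label{l:smooth}
For generic $(x,\kappa,\delta)$, the differential of $\Phi$ has maximal rank at
$(x,I,\kappa,\delta)$, and it has the same image at every point of the fiber
through that point. The same holds for $\Psi$.
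\end{lemma}

\begin{proof}
We use generic smoothness \citep[Corollary III.10.7]{Hart}: if
$f:\Omega\to\mathcal Y$ is a morphism of complex varieties and $\Omega$ is
nonsingular, then $f$ is smooth over a nonempty Zariski open set
$\mathcal V\subset\mathcal Y$. Take $\mathcal Y$ to be the closure of the image,
and shrink $\mathcal V$ so that it is nonsingular. At every point of the dense
open set $f^{-1}(\mathcal V)$, the differential maps onto the tangent space of
$\mathcal Y$. This proves the assertions at a generic point of the domain. For
invertible $\Gamma$, the substitution $(x,K)\mapsto(\Gamma x,K\Gamma^{-1})$
multiplies each vector in the output by $\Gamma$, and so preserves the
assertions. Taking $\Gamma=K$ transfers them to $K=I$ and generic $x$.
\end{proof}

\begin{lemma}\label{l:rank}
Let $\cH^+$ be the space of matrices $H$ with zero diagonal such that
$M_j(H)\alpha_j\in\spn{\one,\alpha_j,\gamma_j}$ for all $j\in\cJ$. If $k\ge3$
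and $J\ge\max(7,k+2)$, then $\dim\cH^+<J$ for generic $x$.
\end{lemma}

\begin{proof}
It suffices to give one point with $\dim\cH^+<J$ at which each triple
$\one,\alpha_j,\gamma_j$ is linearly independent. Take a homogeneous design. Let
$V=\R^k/\spn{\one}$, of dimension $d=k-1$, and write $[v]$ for the class of $v$.
A matrix $M$ with $M\one=0$ induces an endomorphism of $V$, and those that
induce zero form a space of dimension $d$. So we need $\dim\mathcal E<J-d$,
where $\mathcal E$ consists of the endomorphisms that send each $[\alpha_j]$
into $\spn{[\alpha_j],[\gamma_j]}$.

Group the cells in pairs $\{i,j\}$ with
$\gamma_i=\gamma_j=\one-\alpha_i-\alpha_j$. When $J=2m$, the two cells of each
level form such a pair. Under truncation the $\gamma_j$ are free, so any pairing
can be arranged, with at most one cell left over. The two conditions of a pair
say that the endomorphism preserves the plane $\spn{[\alpha_i],[\alpha_j]}$,
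which we may choose at will. Cells that we do not use can only reduce
$\mathcal E$.

If $k=3$, then $\dim\mathcal E\le4<J-d$. If $k=4$, the three coordinate planes
give $\dim\mathcal E\le3<J-d$. Let $k\ge5$. Since $J-d\ge3$, it is enough to
achieve $\dim\mathcal E\le2$. We use $h=(d+e)/2$ planes, where $e=3$ if $d$ is
odd, $e=4$ if $d$ is even and $J\ge d+4$, and $e=2$ otherwise. In the first two
cases $h\ge4$. In the last, $J=d+3$, $h\ge3$, and one cell is left over.

We build the planes by a reflection in the sense of \citet{BGP}. Take subspaces
$Q_1,\dots,Q_h\subset\R^e$ of codimension two, any $h-1$ of which have zero
intersection. Embed $\R^e$ diagonally in $\bigoplus_i\R^e/Q_i$, and identify the
quotient, of dimension $2h-e=d$, with $V$. The $i$th summand maps injectively
onto a plane $P_i\subset V$. An endomorphism that preserves every $P_i$ lifts to
a block diagonal map $\bigoplus_iT_i$ that preserves the embedded $\R^e$. Its
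restriction $T$ to $\R^e$ satisfies $T_i(v+Q_i)=Tv+Q_i$. Thus $T$ preserves
every $Q_i$ and determines the endomorphism.

For $e=3$, let $Q_1,\dots,Q_4$ be lines in general position; then $T$ is scalar.
For $e=4$, let $Q_1,\dots,Q_4$ be $\R^2\oplus0$, $0\oplus\R^2$, and the graphs of
$I_2$ and $\diag(2,3)$; then $T=T_0\oplus T_0$ with $T_0$ diagonal. For $e=2$,
every $Q_i$ is zero. We may then view $V$ as the $2\times(h-1)$ matrices, with
the endomorphism acting as left multiplication by $T$. For the leftover cell
choose $[\alpha_j]=(I_2,0)$ and $[\gamma_j]=(\diag(1,0),0)$, which forces $T$ to
be diagonal. In each case $\dim\mathcal E\le2$.
\end{proof}

\begin{lemma}\label{l:eig}
Let $J\ge k+1$. For generic $x$, if $N_j(K)\alpha_j\in\spn{\alpha_j}$ for all
$j\in\cJ$, then $K$ is monomial.
\end{lemma}

\begin{proof}
Take a homogeneous design in which $\alpha_1,\dots,\alpha_k$ are the unit
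vectors. If $M\alpha_j\in\spn{\alpha_j}$ for $j\le k$ and $M\one=0$, then $M=0$.
So for generic $(x,\delta)$, the kernel of the differential of $\Psi$ at $K=I$
consists of the diagonal directions of $K$ and has dimension $k$. By
Lemma~\ref{l:smooth}, the whole fiber has dimension at most $k$. The fiber is a
union of orbits under row scaling, each closed, irreducible and of dimension
$k$. Hence, up to row scaling, only finitely many $K$ satisfy
$N_j(K)\alpha_j\in\spn{\alpha_j}$ for $j\le k$. In the coordinates
$(q_j,\alpha_j)$, this finite set does not depend on $\alpha_{k+1}$.

The set of $x$ that admit a nonmonomial $K$ as in the statement is a projection
of a constructible set, and so is constructible. If it were Zariski dense, it
would contain a nonempty Zariski open set. Choose a generic point of that set
and vary only $\alpha_{k+1}$. A Zariski dense set of values of $\alpha_{k+1}$
would then consist of eigenvectors of finitely many matrices $N_{k+1}(K)$. None
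of these is scalar, by Lemma~\ref{l:alg}(b), so this is impossible.
\end{proof}

The last lemma turns solutions into laws. The adjustment of the outcome laws is
the usual two-parameter ambiguity of a two-component mixture \citep{HKS}.

\begin{lemma}\label{l:law}
Take an interior law with all $\alpha_j,\gamma_j>0$. Suppose that \eqref{eq:N}
holds for all $j\in\cJ$, with $K$ close enough to $I$ and each $(b_j,c_j)$ close
enough to $(1,0)$. Then there is a law with a $k$-level confounder that
satisfies Assumptions~\ref{a:mono}--\ref{a:comp}, has the same observed
distribution, and has means \eqref{eq:means}. Its distribution of $(G,A)$ is a
rational function of $(x,K)$.
\end{lemma}

\begin{proof}
Multiply the rows of $K$ by the entries of $\one^\T K^{-1}$, so that
$\one^\T K=\one^\T$. Put
\[
\tilde q_j=Kq_j,\qquad\tilde\alpha_j=(Ks_j)/(Kp_j),\qquad
\tilde\Lambda_v=\sum_u(K^{-1})_{uv}\Lambda_u.
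\]
Let $F_j$ and $F_j^c$ be the outcome laws of stratum $g_j$ and of the compliers
in cell $j\in\cJ$. Define new laws by
\begin{equation}\label{eq:F}
F_j=b_j\tilde F_j+(1-b_j)\tilde F_j^c,\qquad
F_j^c=c_j\tilde F_j+(1-c_j)\tilde F_j^c,
\end{equation}
and keep the other outcome laws. The new measures have mass one, and they are
nonnegative near the true values because the law is interior. The
$\tilde\Lambda_v$ are linearly independent, and the new treatment and stratum
probabilities are positive.

Draw $(Z,A,\tilde U)$, then $G$ given $(A,\tilde U)$, then $W$ given $\tilde U$,
and then $Y_0,Y_1$ independently given $(G,A)$. The assumptions hold by
construction. In the new law the unmixed cell has vector $Ks_j$. The mixed cell
has vector $Kt_j$, which for $j\in\cJ$ splits into
\[
\tilde\alpha_j\tilde q_j=K\tau_j(K)=K\{q_j(b_j\alpha_j+c_j\gamma_j)\}
\quad\text{and}\quad K[q_j\{(1-b_j)\alpha_j+(1-c_j)\gamma_j\}].
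\]
Since $\sum_v(Kw)(v)\tilde\Lambda_v=\sum_uw(u)\Lambda_u$ for every $w$, equation
\eqref{eq:F} shows that the joint law of $(W,Y)$ in each cell is unchanged.
\end{proof}

\subsection{The proof of Theorem~\ref{t:main}(i)}

The hypothesis is equivalent to $k\ge3$ and $J\ge\max(7,k+2)$. Condition (a) of
Theorem~\ref{t:crit} holds generically because $4m\ge k$. Condition (b) holds
whenever $\delta_j\ne0$ and $\alpha_j,\gamma_j$ are linearly independent. To
prove (c), we compare tangent spaces at two points of one fiber, an idea
familiar from the identifiability of tensors \citep{CO}.

For $H\in\cH^+$, let $\omega_j(H)$ be the coefficient of $\one$ when
$M_j(H)\alpha_j$ is expanded in $\one,\alpha_j,\gamma_j$. By
Lemma~\ref{l:rank}, the map $\omega:\cH^+\to\R^J$ is not onto, so its image
misses a unit vector. By symmetry,
\begin{equation}\label{eq:miss}
\text{for generic $x$, the image of $\omega$ contains no unit vector.}
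\end{equation}

Let $(K,\tilde\kappa,\tilde\delta)$ solve \eqref{eq:obs}. Then
$\tilde\theta=(x,K,\tilde\kappa,\tilde\delta)$ lies in the fiber of $\Phi$
through $\theta=(x,I,\kappa,\delta)$. Fix $j\in\cJ$. Let $\xi$ be the direction
of $x$ in which $t_j$ has velocity $s_{j'}$, the vector $s_{j'}$ has velocity
$-s_{j'}$, and all others are fixed. This direction leaves every $q_i$
unchanged. It also leaves every $\tau_i$ unchanged, except that $\tau_{j'}$ has
velocity $-\tau_{j'}$. If $j'\in\cJ$, we cancel this by giving the parameter
$\delta_{j'}$ a velocity equal to its value.

Let $\iota_j(v)$ denote the array with $v$ in cell $j$ and zero elsewhere. We
have shown that
\[
(\xi,\kappa_j\iota_j(s_{j'}))\in\mathrm{im}\,d\Phi_\theta,\qquad
(\xi,\tilde\kappa_j\iota_j(s_{j'}))\in\mathrm{im}\,d\Phi_{\tilde\theta}.
\]
The two images coincide by Lemma~\ref{l:smooth}. Hence
$(0,(\tilde\kappa_j-\kappa_j)\iota_j(s_{j'}))$ lies in the image of
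$d\Phi_\theta$. Since $s_{j'}=q_j(\one-\alpha_j-\gamma_j)$, there are $H$,
$\dot\kappa$ and $\dot\delta$ such that, for every $i\in\cJ$,
\[
\dot\kappa_i(\alpha_i+\gamma_i)+\dot\delta_i\alpha_i+\delta_iM_i(H)\alpha_i
=\ind(i=j)(\tilde\kappa_j-\kappa_j)(\one-\alpha_j-\gamma_j).
\]
We may take $H$ real with zero diagonal. Then $H\in\cH^+$, and $\omega(H)$ is
$(\tilde\kappa_j-\kappa_j)/\delta_j$ times the $j$th unit vector. By
\eqref{eq:miss}, $\tilde\kappa_j=\kappa_j$.

This holds for every $j\in\cJ$, so \eqref{eq:obs} reduces to
$\tilde\delta_jN_j(K)\alpha_j=\delta_j\alpha_j\ne0$. By Lemma~\ref{l:eig}, $K$
is monomial. \qed

\subsection{The proof of Theorem~\ref{t:main}(ii)}\label{s:below}

Let $\cH$ be the space of matrices $H$ with zero diagonal such that
\[
M_j(H)\alpha_j=\dot b_j\alpha_j+\dot c_j\gamma_j\qquad(j\in\cJ)
\]
for some $\dot b_j,\dot c_j$. Its dimension is at least $D=k(k-1)-J(k-2)>0$. At
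a generic point $\Phi$ has locally constant rank. By the constant rank theorem,
each $H\in\cH$ is tangent to a curve of real solutions through $I$.
Lemma~\ref{l:law} turns this curve into observationally equivalent laws.

We claim that generically none of the functionals $\dot b_j,\dot c_j$ vanishes
identically on $\cH$. Otherwise, by symmetry, every $H\in\cH$ satisfies
$M_j(H)\alpha_j\in\spn{v_j}$ for all $j$, where either every $v_j=\alpha_j$ or
every $v_j=\gamma_j$. It suffices to show that these conditions define a space
of dimension less than $D$ at a homogeneous design with generic stratum
probabilities. There they read $M\one=0$ and $M\alpha_j=\lambda_jv_j$.

If $J\le k-1$, then $\one,\alpha_1,\dots,\alpha_J$ are linearly independent, and
the dimension is $k(k-1)-J(k-1)<D$. If $J\ge k$, write
$\one=\sum_{j\le k}\rho_j\alpha_j$, with all $\rho_j\ne0$. Then $M$ is
determined by $\lambda_1,\dots,\lambda_k$, which satisfy
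$\sum_{j\le k}\rho_j\lambda_jv_j=0$. So the dimension is at most $k-1$, which is
less than $D$ when $J=k$ or $k=2$. The dimension is zero when $v_1,\dots,v_k$
are linearly independent. This covers $v_j=\alpha_j$, and also $v_j=\gamma_j$
under truncation.

In the remaining case $v_j=\gamma_j$ and $J=2m>k\ge3$, and $D>0$ forces
$J=k+1$. Put $\rho_{k+1}=0$, and let $\sum_j\beta_j\alpha_j=0$ be the linear
relation among the $k+1$ vectors. The $m$ distinct vectors $\gamma_j$ are
linearly independent. Applying $M$ to both relations therefore gives
\[
\rho_j\lambda_j+\rho_{j'}\lambda_{j'}=0,\qquad
\beta_j\lambda_j+\beta_{j'}\lambda_{j'}=0
\]
at each level. The determinants are generically nonzero, so $M=0$. This proves
the claim.

Along the curve with tangent $H$, \eqref{eq:means} shows that $\mu_j$ and
$\kappa_j$ have derivatives $-\dot b_j(\mu_j-\kappa_j)$ and
$-\dot c_j(\mu_j-\kappa_j)$. The derivatives of the weights $\pr(A=a\mid G=g)$
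do not involve the outcome means. So the derivative of \eqref{eq:pce} is a
linear form in those means. For $g=g_j$, the coefficient of $\kappa_j$ in this
form is $\pm\pr(A=a\mid G=g)\dot b_j$. For $g=\CO$, the coefficient of $\mu_j$
is $\pm\pr(A=a\mid G=g)\dot c_j$. By the claim, for each $g$ we can choose $H$,
rational in $x$, that makes the form nonzero. Hence $\Delta_g$ varies along the
curve for generic parameters. \qed

\subsection{The proof of Theorem~\ref{t:main}(iii)}

We construct a point near which a second solution branches from $K=I$. First let
$m=3$ with no truncation, and take a homogeneous design. Choose a basis
$\one,f_1,\dots,f_{k-1}$ of $\R^k$ in which the entries of $f_1$ are near $1/4$
and those of the other $f_i$ are near $1/8$. Write $\alpha,\nu$ for the
always-taker and never-taker vectors of a level, and
$\gamma=\one-\alpha-\nu$. Define $x_0$ by the following pairs $(\alpha,\nu)$,
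for which all three vectors are positive:
\[
\begin{array}{c|cc}
a&k=3&k=4\\\hline
1&\big((f_1-f_2)/2,\ (f_1+f_2)/2\big)&\big((f_1-f_2)/2,\ (f_1+f_2)/2\big)\\
2&(f_1-f_2/2,\ f_2/2)&\big(f_1-f_3,\ (\one+f_1+f_3)/3\big)\\
3&(\one/2+f_1-f_2,\ f_2)&(f_2,\ f_3)
\end{array}
\]
Define $M_0$ by $M_0\one=0$, $M_0f_1=\one$ and $M_0f_i=f_i$ for $i\ge2$. We
claim that a matrix $X$ with $X\one=0$ and a number $\sigma$ satisfy
\begin{equation}\label{eq:fold}
X\alpha\in\spn{\alpha,\gamma},\qquad(X-\sigma M_0^2)\nu\in\spn{\nu,\gamma}
\qquad\text{at all three levels}
\end{equation}
if and only if $\sigma=0$ and $X\in\spn{M_0}$.

To check this, regard vectors as affine polynomials in the $f_i$, and put
$X_i=Xf_i$. An affine polynomial in two variables lies in the span of two others
that have a single common zero exactly when it vanishes at that zero.

For $k=3$, put $T=X_2-f_2X_1$, a quadratic polynomial with no $f_1^2$ term. Then
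\eqref{eq:fold} says that
\[
T(1,1)=T(1,2)=T(1,0)=T(\tfrac12,1)=T(\tfrac12,0)=0,\qquad T(1,-1)=-\sigma.
\]
The first three equations give $T(1,\cdot)=0$. Hence $\sigma=0$, and $T$ is
$f_1-1$ times an affine function of $f_2$. The next two give $T=0$, which is
equivalent to $X\in\spn{M_0}$.

For $k=4$, \eqref{eq:fold} implies that $X$ preserves each space
$\spn{\one,f_i,f_l}$. Hence $X_i=\chi_i\one+\zeta_if_i$ for some numbers
$\chi_i,\zeta_i$. Level 3 gives $\chi_2=\chi_3=0$. Level 1, evaluated at
$(f_1,f_2)=(1,1)$ and $(1,-1)$, gives $\chi_1+\zeta_1=\zeta_2$ and
$\chi_1+\zeta_1=\zeta_2-\sigma$. Level 2, evaluated at $(f_1,f_3)=(1,1)$ and
$(0,-1)$, gives $\chi_1+\zeta_1=\zeta_3$ and $\chi_1=\zeta_3-\sigma$. These hold
exactly when $\sigma=0$ and $X=\chi_1M_0$. The claim follows.

Write $K=I+H$ with $H$ of zero diagonal. As a local coordinate for $H$, use
$X=N_{(1,a)}(K)-I$, computed at $x_0$. For $x$ near $x_0$, let
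$\mathcal F(X,x)\in\R^{6(k-2)}$ list the classes of the vectors $N_j(K)\alpha_j$
modulo $\spn{\alpha_j,\gamma_j}$, in coordinates analytic in $x$. Then
$\mathcal F(0,x)=0$. Since $(I+X)^{-1}=I-X+X^2-\cdots$, the linear and quadratic
parts of $\mathcal F(\cdot,x_0)$ are, level by level, the classes of
\[
\mathcal LX=(X\alpha,-X\nu),\qquad\mathcal Q(X)=(0,X^2\nu).
\]
The claim says that the square linear map $\mathcal L$ has kernel $\spn{M_0}$,
and that $\mathcal Q(M_0)$ is not in its image.

Following \citet{CR}, let $X'$ range over a complement of $\spn{M_0}$ and
consider the analytic function
$\varepsilon^{-1}\mathcal F\{\varepsilon(M_0+X'),x\}$. It vanishes at
$(\varepsilon,X',x)=(0,0,x_0)$. Its derivative there in $(\varepsilon,X')$ is
$\varepsilon\mathcal Q(M_0)+\mathcal LX'$, which is invertible. The implicit
function theorem gives an analytic zero $\varepsilon(x),X'(x)$ that vanishes at
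$x_0$.

Suppose that $\varepsilon(x)$ were identically zero. Then $\cH$ would have
dimension exactly one for all $x$ near $x_0$, and $\Phi$ would have locally
constant rank. There would be a curve of solutions
$X=\varepsilon M_0+\varepsilon^2X''+O(\varepsilon^3)$ at $x_0$. This gives
$\mathcal LX''+\mathcal Q(M_0)=0$, a contradiction. So $\varepsilon(x)\ne0$ on
an open set whose closure contains $x_0$.

At level 1 we have $M_0\alpha=\alpha+\gamma/2$ and $M_0\nu=\nu+\gamma/2$. In its
two cells, the second solution therefore has
\[
(b_j-1,c_j)=\pm\varepsilon(x)\{(1,1/2)+o(1)\}\qquad(x\to x_0).
\]
Restrict the outcome means to $(1/3,2/3)$. Then Lemma~\ref{l:law} applies
uniformly for $x$ near $x_0$. For fixed $x$, the difference
$\tilde\Delta_g-\Delta_g$ is a linear form in the outcome means. By
\eqref{eq:means}, the coefficients examined in Section~\ref{s:below} are now
nonzero multiples of $b_j-1$ and $c_j$. So all the forms are nonzero when $x$ is
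near $x_0$ and $\varepsilon(x)\ne0$. By continuity, $\tilde\Delta_g\ne\Delta_g$
for every $g$ on a nonempty open set of parameters.

Under truncation $m=6$. Assign the six cells above to six different levels,
exchanging $p$ and $q$ at the three levels that receive a pair $(\nu,\gamma)$.
The map $\mathcal F(\cdot,x_0)$ is unchanged, and the same proof applies. \qed

\subsection{The proof of Theorem~\ref{t:nomono}}

Fix a level $a$. Write $q_z=q_{(z,a)}$ and $N=N_{(1,a)}(K)$, and let
$\pi_g\in\R^k$ list the probabilities of stratum $g$ given $A=a$ and $U$.
Generically the four $\pi_g$ are linearly independent, and the two outcome means
in each cell $(Z,S)=(z,s)$ differ. The probability vector and the outcome vector
of that cell then span the same plane as the two vectors $q_z\pi_g$ of its
strata. Generically the $2m$ vectors $q_{(z,a)}$ also span $\R^k$.

Given a competing law, construct $\ell$ as in Section~\ref{s:crit}; that
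construction does not use monotonicity. Complete any value of $\ell$ by others
to an invertible $K$, and let $\tilde\pi_g\in\R^k$ list the competing stratum
probabilities at the corresponding values of $\tilde U$. In each cell, the plane
spanned by the two vectors $K(q_z\pi_g)$ lies in the span of the two vectors
$(Kq_z)\tilde\pi_g$, so these spans are equal. In particular
$\tilde\pi_\AT\ne0$. Applying this to the cells $(0,1)$ and $(1,1)$ shows that
$N\spn{\pi_\AT,\pi_\DE}$ and $\spn{\pi_\AT,\pi_\CO}$ share a nonzero vector.
Thus
\begin{equation}\label{eq:four}
\mathrm{rank}(N\pi_\AT,\ N\pi_\DE,\ \pi_\AT,\ \pi_\CO)\le3.
\end{equation}

Fix a nonmonomial complex $K$. For generic $q_0,q_1$, the matrix $N$ is not
scalar, so we can choose $\pi_\AT$ that is not an eigenvector of $N$. Since
$k\ge4$, we can then choose $\pi_\DE$ and $\pi_\CO$ that violate
\eqref{eq:four}. Hence \eqref{eq:four} confines the $5k$ parameters of a level
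to a set of dimension at most $5k-1$. Up to row scaling, $K$ ranges over a set
of dimension $k(k-1)$. So the parameters that admit a nonmonomial $K$ satisfying
\eqref{eq:four} at all levels form a constructible set of dimension at most
$k(k-1)+m(5k-1)<5km$. Generically, then, $K$ is monomial.

Order the rows so that $K$ is diagonal. Each stratum lies in two cells, with a
different partner in each. The equality of spans therefore gives
$\tilde\pi_g\in\spn{\pi_g}$. As both families sum to $\one$, we get
$\tilde\pi_g=\pi_g$. The outcome vectors then give
$\tilde\mu_{z,g}(a)=\mu_{z,g}(a)$. Since the starting value of $\ell$ was
arbitrary,
\[
\widetilde\pr(G=g,A=a)=\tilde E(\ell)\,\{\pi_g(q_0+q_1)\}=\pr(G=g,A=a),
\]
and the theorem follows from \eqref{eq:pce}. \qed

\subsection{The proof of Proposition~\ref{p:edge}}

Fix $j=(z,a)\in\cJ$. Generically there is $\psi\in\R^k$ with $\psi^\T q_j=1$ and
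$\psi^\T p_j=0$. In the law of $(G,W)$ given $U=u$ and $A=a$, move the signed
mass
\[
\varepsilon\,\psi(u)\,\pr(Z=S=z,A=a,W\in dw)
\]
from the compliers to stratum $g_j$. For small $\varepsilon$ the result is a
probability law, because the original law is interior. The law of $W$ given
$(U,A)$ is unchanged, and so is the law of $(G,W,A)$ in arm $1-z$. In arm $z$,
the two components of cell $j$ are recombined with
$(b_j,c_j)=(1+\varepsilon,\varepsilon)$. Adjusting the outcome laws by
\eqref{eq:F} restores the observed distribution. Both $\mu_j$ and $\kappa_j$
move by $-\varepsilon\delta_j$. The last paragraph of Section~\ref{s:below},
with $\dot b_j=\dot c_j=1$, shows that $\Delta_{g_j}$ and, without truncation,
$\Delta_\CO$ change for generic parameters. \qed

\subsection{The proof of Proposition~\ref{p:est}}

Here $K=\tilde B^{-1}B$ has unit column sums. By Theorem~\ref{t:main}(i), the
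population criterion vanishes only at the $k!$ relabelings of the true value.
The sample criterion converges uniformly on $\Theta$, so the minimizer is
consistent after relabeling.

At a generic point, the constant rank theorem shows that the kernel of $d\Phi$
is the tangent space of the fiber. This consists of the diagonal directions of
$K$, and no nonzero such direction preserves column sums. So the Jacobian
$\mathcal D$ of the residuals with respect to $\vartheta$ has full column rank.
The residual vector $R_n$ at the true value $\vartheta_0$ is a smooth function
of sample means that vanishes at their expectations. The first-order condition
gives
\[
\hat\vartheta-\vartheta_0
=-(\mathcal D^\T\mathcal D)^{-1}\mathcal D^\T R_n+o_p(n^{-1/2}).
\]
The estimator $\hat\Delta_g$ is a smooth function of $\hat\vartheta$ and sample
means, and it is invariant under relabeling. The central limit theorem and the
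delta method complete the proof. \qed

\section{Details of the example in Section~\ref{s:ex}}\label{s:exproof}

The vectors $q_{(0,a)}$ are multiples of one vector $p$, and the vectors
$q_{(1,a)}$ are multiples of one vector $q$. So $N=N_{(1,a)}(K)$ does not depend
on $a$. The span of the $s_j,t_j$ contains $pv_1$, $pv_2$ and $p$, which gives
condition (a). Condition (b) holds because $\delta_j\ne0$ and
$\alpha_j,\gamma_j$ are linearly independent.

For any solution, \eqref{eq:N} in the treated cells with $A_1=0$ shows that $N$
sends $v_1$ and $v_1+v_2/3$ into $\spn{v_1,v_2}$. So $N$ preserves this plane.
In the same way, the control cells show that $N^{-1}$ preserves $\spn{v_2,v_3}$
and $\spn{v_1,v_3}$. Thus each $v_i$ is an eigenvector of $N$. Since $N$ fixes
$\one=v_1+v_2+v_3$, we have $N=I$. By Lemma~\ref{l:alg}(b), $K$ is monomial,
which is condition (c).

\end{document}
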